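# A DIMENSION-FREE ISOLATION LEMMA AND THE STABILITY OF A VECTOR LEXICOGRAPHIC QUADRATIC BOOLEAN PROGRAMMING PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We add a random quadratic polynomial to an arbitrary function on an arbitrary set $X\subseteq\{0,1\}^n$. If the coefficients are integers whose joint log-probability is $\lambda$-Lipschitz, the minimizer is unique with probability at least $1-C\lambda$, where $C$ is an absolute constant. For linear perturbations a factor $n$ is unavoidable. Hence random integer perturbations of mean size $O(m)$ per coefficient make any $m$-criteria lexicographic quadratic Boolean problem stable and quasi-stable with probability $0.99$. For one criterion and integer perturbations bounded by $K$, the optimal worst-case failure probability has order $\min\{1,\ln n/K\}$, against $\min\{1,n/K\}$ in the linear case.

**MSC 2020.** 90C31, 90C09, 60C05.

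Emelichev and Nikulin [1] computed the stability and quasi-stability radii of a vector lexicographic problem with linear-quadratic Boolean criteria. Their results show that both kinds of stability can fail only through ties between minimizers. A regularization operator for non-stable quadratic problems had been constructed in [2]. The usual way to remove ties without looking at the problem is the isolation lemma of Mulmuley, Vazirani and Vazirani [3]: linear weights drawn uniformly from $K$ consecutive integers leave a tie with probability at most $n/K$. This lemma was refined in [4, 5], and Faber and Harris [6] found its exact worst case. Beier and Vöcking [7] obtained the corresponding estimate for the gap between the two best values under continuous weights. For Gaussian weights, Friedlander [8] replaced $n$ by a width of the feasible set. On the whole cube, with noise level $\sigma$, both [7] and [8] guarantee a gap of order $\sigma/n$.

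The model of [1] has two kinds of data, the vectors $b$ and the matrices $A$. Perturbing $b$ alone already removes ties. Is anything gained by perturbing $A$ too? Applied to the products $x_ix_j$ as new variables, the isolation lemma only gets worse.

We show that the dependence on $n$ disappears. For noise with a $\lambda$-Lipschitz log-probability, such as two-sided geometric noise, a tie has probability $O(\lambda)$, uniformly in the dimension, the feasible set and the objective (Theorem 1). Gaussian noise gives a gap of order $\sigma/\sqrt{\ln n}$ with any fixed confidence, and this order is optimal. For bounded integer perturbations of one criterion, the necessary and sufficient range falls from $n$ to $\ln n$ (Theorem 2). If the perturbed terms are the linear ones and the products along the edges of a graph, the factor $n$ in Theorem 1's linear counterpart becomes the independence number. This holds up to a logarithm in general, and up to a constant for perfect graphs (Theorem 3). The constant in Theorem 1 is very large, and we have not tried to reduce it.

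The underlying intuition, that interactions deplete low-energy excitations, is due to Efros and Shklovskii [9] and, for spin glasses, to Palmer and Pond [10]. Their arguments flip two variables at once, which an arbitrary feasible set need not allow. A rigorous gap estimate for the Sherrington–Kirkpatrick model is given in [11, Lemma E.1]. We know of no earlier dimension-free estimate for arbitrary feasible sets. Our proof uses the thresholds of [3], injective shifts of weights as in [4], and a sum of squares in the spirit of [12].

## 1. BASIC DEFINITIONS

Let $N_n=\{1,\dots,n\}$, $X\subseteq\{0,1\}^n$ and $|X|\ge2$. The problem $Z^m(A,b)$ has the criteria
$$f_k(z)=\langle A_kz,z\rangle+\langle b_k,z\rangle\to\min_{z\in X},\qquad k\in N_m .$$
Its lexicographic set $L^m(A,b)$ consists of the solutions that are lexicographically optimal for at least one ordering of the criteria. The problem is *stable* if sufficiently small changes of $(A,b)$ add no element to this set, and *quasi-stable* if they remove none. For $m=1$, quasi-stability is equivalent to uniqueness of the minimizer [1, Corollary 3].

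Let $G$ be a graph on $N_n$. Unless stated otherwise, $G$ is complete. Consider vectors $w$ with a coefficient $w_{ii}$ for each vertex and a coefficient $w_{ij}$, $i<j$, for each edge. For an arbitrary function $\varphi:X\to\mathbb R$ put
$$F(z)=F_w(z)=\varphi(z)+\sum w_{ij}z_iz_j .$$
When $\varphi$ is a criterion, $w$ is the perturbing pair with $b'=(w_{11},\dots,w_{nn})$ and strictly upper triangular $A'=(w_{ij})$. The *gap* $\Delta$ is the difference between the two smallest values of $F$, counted with multiplicity. Thus $\Delta=0$ means that the minimizer is not unique.

A random vector $w$ is *$\lambda$-flat* if its probability function on the integer lattice, or its density in the continuous case, satisfies
$$p(w')\ge e^{-\lambda\|w-w'\|_1}\,p(w)\quad\text{for all }w,w'.$$
This condition is familiar from differential privacy [13]. It is preserved when some coefficients are fixed. The main example has independent *two-sided geometric* coefficients:
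$$\mathbb P(w_{ij}=v)=\tanh(\lambda/2)\,e^{-\lambda|v|},\quad v\in\mathbb Z,\qquad \mathbb E|w_{ij}|\le1/\lambda .$$

Order the solutions by their values of $F$, breaking ties by a fixed linear order on $X$. The words *first* and *precedes* refer to the resulting order. We write:

- $x$ for the first solution;
- $y^i$ for the first solution that differs from $x$ in coordinate $i$;
- $g_i=F(y^i)-F(x)$;
- $S_i$ for the set of coordinates in which $x$ and $y^i$ differ.

Coordinates that are constant on $X$ are ignored. An index $i$ is *leading* if $\min S_i=i$.

Given a positive integer $T$, call $i$ *active* if it is leading and $1\le g_i\le3T$. Let $D$ be the set of active indices, and let $M=|D|$.

The letters $c$ and $C$ denote positive absolute constants.

## 2. PROPERTIES AND LEMMAS

**PROPERTY 1.** *If every criterion has a unique minimizer, then $Z^m(A,b)$ is stable and quasi-stable.*

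Indeed, $L^m(A,b)$ is then the set of these minimizers, and small perturbations preserve each of them.

In the rest of this section $\varphi$ and $w$ are integer-valued, and $w$ is $\lambda$-flat.

**PROPERTY 2.** *Let $S$ be the set of coordinates in which the first two solutions differ. Then $S_i=S$ and $g_i=\Delta$ for all $i\in S$. In particular, $\min S$ is leading.*

This holds because $y^i$ is the second solution for every $i\in S$.

**PROPERTY 3.** *Let $\lambda T\le1/3$, and let $t$ be an integer with $0\le t\le T$. For every index $i$ and every set $S$,*
$$\mathbb P(S_i=S,\ g_i\le t)\le\frac{2(t+1)}T\,\mathbb P(S_i=S,\ 1\le g_i\le T).$$

Fix all coefficients except $w_{ii}$. The first solution with $z_i=0$ and the first solution with $z_i=1$ do not depend on $w_{ii}$, and they form the pair $\{x,y^i\}$. So $S_i$ is fixed, and $g_i=|w_{ii}-a|$ for a fixed integer $a$. Let $\pi$ be the conditional probability that $w_{ii}=a$. The event $g_i\le t$ has conditional probability at most $(2t+1)e^{\lambda T}\pi$. The event $1\le g_i\le T$ has conditional probability at least $2Te^{-\lambda T}\pi$. Since $e^{2\lambda T}\le2$, the property follows.

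**PROPERTY 4.** *Let $\{j,k\}$ be an edge and $s$ a positive integer. Raising $F$ by $s$ on the solutions with a prescribed pattern $(z_j,z_k)$ amounts, up to an additive constant, to an integer change of $w$ of $l_1$-norm at most $3s$. For a prescribed parity of $z_j+z_k$, the norm is $4s$.*

To see this, expand the indicator functions as polynomials in $z_j,z_k$.

For the three lemmas below we assume that $G$ is complete and that
$$T\ge10,\qquad\lambda T\le10^{-9}.\tag{1}$$
Our aim is to bound $\mathbb EM$ by an absolute constant.

Let $j<k$ be active. The solutions $x,y^j,y^k$ have three different patterns in coordinates $(j,k)$. The remaining one,
$$z_j\ne x_j,\qquad z_k\ne y^j_k,$$
is the *missing pattern* of the pair. Let $h_{jk}$ be the minimum of $F(z)-F(x)$ over the solutions with this pattern, and put $h_{jk}=\infty$ if there are none. The pair is *degenerate* if $h_{jk}<22T$. A triple of active indices is *bad* if it contains a degenerate pair.

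With a linear objective on the whole cube, every active pair would be degenerate. The quadratic coefficients make degeneracy rare.

**LEMMA 1.** *The number $B$ of bad triples satisfies $\mathbb EB\le2\cdot10^{-5}\,\mathbb EM^3$.*

*Proof.* Put $H=22T$. Fix indices $j<k$ and $l>j$, allowing $l=k$. Let $\mathcal A$ be the set of $w$ for which $j,k,l$ are active.

For $w\in\mathcal A$ and an integer $s\ge0$, raise $F$ by $s$ on the missing pattern of $(j,k)$. None of $x,y^j,y^k,y^l$ has this pattern; for $y^l$ the reason is that $y^l_j=x_j$. Hence these solutions keep their roles and their values. The new vector lies in $\mathcal A$, the missing pattern is unchanged, and $h_{jk}$ grows by $s$. In particular the map is injective for each $s$.

The images of $\mathcal A\cap\{h_{jk}<H\}$ for $s=0,H,2H,\dots$ are disjoint. By flatness and Property 4,
$$\mathbb P(\mathcal A,\ h_{jk}<H)\le(1-e^{-3\lambda H})\,\mathbb P(\mathcal A)\le3\lambda H\,\mathbb P(\mathcal A).\tag{2}$$

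For $j\in D$, let $n_j$ be the number of active indices greater than $j$. These numbers are $0,1,\dots,M-1$. Let $W$ be the sum of $n_j$ over the degenerate pairs $j<k$. Summing (2) over $j,k,l$ gives
$$\mathbb EW\le3\lambda H\,\mathbb E\sum_{j\in D}n_j^2\le\lambda H\,\mathbb EM^3 .$$

Let $\eta=3\cdot10^{-3}$, and suppose $M>0$. At most $(\eta M)^2$ active pairs $j<k$ have $n_j<\eta M$. At most $W/(\eta M)$ degenerate pairs have $n_j\ge\eta M$. Each pair lies in at most $M$ triples, so $B\le\eta^2M^3+W/\eta$. This is also true when $M=0$. By (1), $\eta^2+\lambda H/\eta<2\cdot10^{-5}$. □

Divide $\{1,\dots,3T\}$ into consecutive intervals $I_1,I_2,I_3$ of $T$ integers each. Put
$$\psi=1\ \text{on } I_1,\qquad\psi=0\ \text{on } I_2,\qquad\psi=-2\ \text{on } I_3 .$$
For $i<j<k$, let $\Gamma_{ijk}=\psi(g_j)\psi(g_k)$ if all three indices are active and $g_i\in I_2$. Otherwise let $\Gamma_{ijk}=0$.

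**LEMMA 2.** *For all $i<j<k$,*
$$\mathbb E\Gamma_{ijk}\le-\tfrac1{300}\,\mathbb P(i,j,k\in D)+5\,\mathbb P(\{i,j,k\}\text{ is a bad triple}).$$

*Proof.* Write $\Gamma=\Gamma_{ijk}$, and let $\mathcal A$ be the set of $w$ for which $i,j,k$ are active. For $w\in\mathcal A$ the set $Y(w)=\{x,y^i,y^j,y^k\}$ has four elements. Call two vectors of $\mathcal A$ equivalent if they have the same set $Y$ and differ only in $w_{ii},w_{jj},w_{kk}$.

If the triple is bad throughout an equivalence class, we use $\Gamma\le4\le5-\frac1{300}$ on that class. It therefore suffices to prove
$$\mathbb E(\Gamma\mid\mathcal K)\le-\tfrac1{300}\tag{3}$$
for each class $\mathcal K$ containing a vector $w^0$ at which the triple is not bad.

*Step 1. The four solutions.* In this step everything is evaluated at $w^0$. Put $Y=Y(w^0)$, $x^0=x$, $v=y^j$ and $v'=y^i$. Exactly one of $x,y^k$ agrees with $v$ in coordinate $k$. Call it $u$, and call the other one $u'$.

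The *code* of a solution consists of three bits showing where it differs from $u$ in coordinates $i,j,k$. The codes of $u,u',v,v'$ are
$$000,\qquad001,\qquad010,\qquad1\beta\gamma$$
for some bits $\beta,\gamma$. The missing patterns of $(j,k)$, $(i,j)$ and $(i,k)$ are, respectively,
$$*11,\qquad1\bar\beta*,\qquad1{*}\bar\gamma,$$
where a bar denotes the opposite bit and $*$ is arbitrary. Since $g_i\le3T$ and $(j,k)$ is not degenerate, $\beta\gamma$ is not $11$.

Every code that does not occur in $Y$ contains a missing pattern. Hence
$$F_{w^0}(z)-F_{w^0}(x^0)\ge22T\quad\text{if the code of $z$ does not occur in }Y.\tag{4}$$
Moreover, each member of $Y$ is first among the solutions with its code.

*Step 2. Reduction to $Y$.* Now vary $w_{ii},w_{jj},w_{kk}$. This preserves the order among solutions with the same code.

Let $o\in Y$ have code $0\beta\gamma$. Up to fixed additive constants, the differences
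$$F(v')-F(o),\qquad F(v)-F(u),\qquad F(u')-F(u)$$
equal $\pm w_{ii}$, $\pm w_{jj}$ and $\pm w_{kk}$. So the choices of the three coefficients correspond bijectively to the integer-valued functions on $Y$, taken modulo constants.

Call $w$ *near* if the values of $F_w$ on $Y$ differ by at most $3T$. Every vector of $\mathcal K$ is near. For a near vector, each of the three differences is within $6T$ of its value at $w^0$. Therefore
$$\|w-w^0\|_1\le18T.\tag{5}$$
By (4) and (5), a solution whose code does not occur in $Y$ has $F_w(z)-F_w(x^0)\ge4T$. It thus comes after all members of $Y$. Consequently, at a near vector, the solutions $x,y^i,y^j,y^k$ can be determined by looking at $Y$ alone.

*Step 3. Description of the class.* The solutions $u$ and $u'$ first differ in coordinate $k$. The solution $v$ first differs from both of them in coordinate $j$. The solution $v'$ first differs from the other three in coordinate $i$. Hence a near vector belongs to $\mathcal K$ exactly when
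$$\{x,y^k\}=\{u,u'\},\qquad y^j=v,\qquad y^i=v',\qquad1\le g_i,g_j,g_k\le3T .$$

A vector of $\mathcal K$ is therefore specified by a choice of $x\in\{u,u'\}$ and of $(g_i,g_j,g_k)\in\{1,\dots,3T\}^3$. The only restriction is that each designated $y^l$ must precede the other members of $Y$ that differ from $x$ in coordinate $l$.

Write $k\prec j$ for "$y^k$ precedes $y^j$". This means $g_k<g_j$ or $g_k\le g_j$, according to the fixed rule for ties. The restrictions are as follows.

| code of $v'$ | $x=u$ | $x=u'$ |
|---|---|---|
| $100$ | none | $k\prec j,\ k\prec i$ |
| $101$ | $k\prec i$ | $k\prec j$ |
| $110$ | $j\prec i$ | $k\prec j,\ j\prec i$ |

*Step 4. Summation.* Only vectors with $g_i\in I_2$ and $g_j,g_k\in I_1\cup I_3$ contribute to $\Gamma$. For these vectors, $k\prec i$ means $g_k\in I_1$, and $j\prec i$ means $g_j\in I_1$.

Among the $T^2$ pairs $(g_j,g_k)$ from one interval, the proportion satisfying $k\prec j$ is $\theta=(T\pm1)/(2T)\le0.55$. The sums of $\Gamma$, divided by $T^3$, are:

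| code of $v'$ | $x=u$ | $x=u'$ | total |
|---|---|---|---|
| $100$ | $(1-2)^2$ | $\theta-2$ | $\theta-1$ |
| $101$ | $1-2$ | $\theta+4\theta-2$ | $5\theta-3$ |
| $110$ | $1-2$ | $\theta$ | $\theta-1$ |

In every case $\sum_{\mathcal K}\Gamma\le-T^3/4$. We also have $\sum_{\mathcal K}|\Gamma|\le18T^3$ and $|\mathcal K|\le54T^3$.

By (1) and (5), $|p(w)/p(w^0)-1|\le10^{-3}$ on $\mathcal K$. It follows that
$$\sum_{w\in\mathcal K}p(w)\Gamma(w)\le-\tfrac15T^3p(w^0),\qquad\mathbb P(\mathcal K)\le55\,T^3p(w^0).$$
These two inequalities imply (3). □

**LEMMA 3.** $\mathbb EM\le2500$.

*Proof.* For every $w$,
$$0\le\sum_{i\in D:\ g_i\in I_2}\Big(\sum_{j\in D,\ j>i}\psi(g_j)\Big)^2\le2M^2+2\sum_{i<j<k}\Gamma_{ijk}.$$
Taking expectations and applying Lemmas 1 and 2, we obtain
$$\tfrac1{300}\,\mathbb E\binom M3\le\mathbb EM^2+10^{-4}\,\mathbb EM^3 .$$
Since $\binom M3\ge M^3/6-M^2/2$, this gives $\mathbb EM^3\le2500\,\mathbb EM^2$. Finally, $\mathbb EM\cdot\mathbb EM^2\le\mathbb EM^3$, because $M$ and $M^2$ are both nondecreasing functions of $M$. □

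## 3. THE GAP OF THE PERTURBED PROBLEM

**THEOREM 1.** *Let $G$ be complete and let $w$ be $\lambda$-flat. There is an absolute constant $C$ such that, for all $n$, $X$, $\varphi$ and $t\ge0$,*
$$\mathbb P(\Delta\le t)\le C\lambda(t+1)\quad\text{in the integer case},$$
$$\mathbb P(\Delta\le t)\le C\lambda t\quad\text{in the continuous case}.$$
*One may take $C=10^{14}$.*

*Proof.* Let $w$ be integer-valued. If $\Delta\le t$, then the gap of $\lfloor F\rfloor$ is at most $\lceil t\rceil$. Also $\lceil t\rceil+1\le2(t+1)$. At the cost of a factor $2$, we may therefore assume that $\varphi$ and $t$ are integer-valued.

Put $T=\lfloor10^{-9}/\lambda\rfloor$. If $T<10$ or $t>T$, then $\lambda(t+1)>10^{-10}$ and the estimate is trivial. Otherwise (1) holds, and Properties 2 and 3 and Lemma 3 give
$$\mathbb P(\Delta\le t)\le\sum_i\mathbb P(i\text{ is leading},\ g_i\le t)\le\frac{2(t+1)}T\,\mathbb EM\le10^{13}\lambda(t+1).$$

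Now let $w$ be continuous, with $d=n(n+1)/2$ coefficients. For $R>0$ the integer vector $\lfloor Rw\rfloor$ is $(\lambda/R)$-flat. Adding the corresponding polynomial to $R\varphi$ gives a function within $d$ of $RF$. Hence
$$\mathbb P(\Delta\le t)\le C\frac\lambda R(Rt+2d+1).$$
Let $R\to\infty$. □

Property 1 and a union bound yield the following.

**COROLLARY 1.** *Perturb each criterion of an arbitrary problem $Z^m(A,b)$ by a $\lambda$-flat integer vector. The new problem is stable and quasi-stable with probability at least $1-Cm\lambda$. In particular, for $0<\varepsilon<1$, two-sided geometric perturbations of mean absolute value $O(m/\varepsilon)$ succeed with probability at least $1-\varepsilon$, whatever $n$ and $X$ are.*

**COROLLARY 2.** *Let $n\ge2$, and let all coefficients $w_{ij}$, $i\le j$, be independent $N(0,\sigma^2)$ variables. Then, for all $X$, $\varphi$ and $t\ge0$,*
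$$\mathbb P(\Delta\le t)\le Ct\sqrt{\ln n}/\sigma .$$

*Proof.* We may take $\sigma=1$. Put $\lambda=2\sqrt{\ln n}$. Let $V(s)=s^2/2$ for $|s|\le\lambda$, and $V(s)=\lambda|s|-\lambda^2/2$ otherwise. Then $V$ is $\lambda$-Lipschitz, $V(s)\le s^2/2$, and
$$\int e^{-V}\le\sqrt{2\pi}+\frac2\lambda e^{-\lambda^2/2}\le\sqrt{2\pi}\,(1+n^{-2}).$$
So the normal density is at most $1+n^{-2}$ times the probability density proportional to $e^{-V}$. There are at most $n^2$ coefficients. Their joint density is thus at most $e$ times a $\lambda$-flat density, and Theorem 1 applies. □

The continuous case of Theorem 1 also covers perturbations $\sum h_is_i+\sum_{i<j}J_{ij}s_is_j$ in the spins $s_i=2z_i-1$. The linear change of coefficients $w\mapsto(h,J)$ does not increase the $l_1$-norm, so a $\lambda$-flat density of $(h,J)$ gives a $\lambda$-flat density of $w$.

## 4. THE RANGE OF PERTURBATIONS

Consider an arbitrary probability distribution on the integer pairs $(A',b')$ for one criterion, with all entries in $[-K,K]$. The entries need not be independent. Its *failure probability* is the supremum, over all $X$ and all integer pairs $(A,b)$, of the probability that $Z^1(A+A',b+b')$ is not quasi-stable.

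Let $\delta(n,K)$ be the infimum of the failure probabilities of these distributions. Let $\delta_0(n,K)$ be the same infimum under the restriction $A'=0$.

**THEOREM 2.** *For all integers $n\ge2$ and $K\ge1$,*
$$c\min\Big\{1,\frac{\ln n}K\Big\}\le\delta(n,K)\le C\min\Big\{1,\frac{\ln n}K\Big\},$$
$$c\min\Big\{1,\frac nK\Big\}\le\delta_0(n,K)\le\min\Big\{1,\frac nK\Big\}.$$

The second line is the classical isolation lemma, included for comparison. The lower bound in the first line uses random sets of many different sizes, a device familiar from radio networks [14].

*Proof.* *Upper bound for $\delta$.* Take two-sided geometric coefficients with $\lambda=3\ln n/K$. Each lies outside $[-K,K]$ with probability at most $e^{-\lambda K}=n^{-3}$. So all of them lie in $[-K,K]$ with probability at least $1/2$. Conditioning on this event at most doubles any probability. Theorem 1 with $t=0$ gives the bound.

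*Lower bound for $\delta$.* Fix a distribution of $(A',b')$. It suffices to construct an independent random problem for which a tie has the required probability. Put $d_i=a'_{ii}+b'_i\in[-2K,2K]$.

First let $X$ consist of the zero vector and the first unit vector. Take $A=0$ and $b_1$ uniform on $\{-2K,\dots,2K\}$. A tie has probability $1/(4K+1)$. This settles the case of bounded $n$.

For large $n$ put
$$R=\lfloor n^{1/5}\rfloor,\qquad\Lambda=\sum_{s=2}^R\frac1s\ge\frac{\ln n}6 .$$
Choose $s\in\{2,\dots,R\}$ with probability $1/(s\Lambda)$. Then choose independent uniform indices $i_1,\dots,i_s\in N_n$ and independent uniform integers $\beta_1,\dots,\beta_s\in N_K$. If the indices are distinct, let $X$ consist of the corresponding unit vectors, and put $A=0$ and $b_{i_l}=\beta_l$. Otherwise take any fixed problem.

Given $(A',b')$ and $s$, the numbers $d_{i_l}+\beta_l$ are independent and identically distributed, with at most $5K$ possible values. Represent them as a nondecreasing step function of independent uniform variables on $[0,1]$. This function has at most $5K$ jumps and does not depend on $s$.

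Let $U\le U'$ be the two smallest of the uniform variables. Then $\ln(U'/U)$ is standard exponential and independent of $U'$. Averaged over $s$, the density of $U'$ is
$$\frac1\Lambda\sum_{s=2}^R(s-1)\,u(1-u)^{s-2}\le\frac1{\Lambda u}.$$
Put $\tau=\Lambda/(10K)$. The interval $[e^{-\tau}U',U']$ contains a jump with probability at most $5K\tau/\Lambda=1/2$. Hence the two smallest of the numbers $d_{i_l}+\beta_l$ coincide with probability at least
$$\tfrac12(1-e^{-\tau})\ge\tfrac14\min\{1,\tau\}.$$

It remains to discard repeated indices. Given the indices, any two of the numbers coincide with probability at most $1/K$. So a repeated index and a coincidence occur together with probability at most $\binom R2^2/(nK)\le n^{-1/5}/K$. For large $n$ this is less than half of the preceding bound.

*Bounds for $\delta_0$.* Take $b'$ uniform on $\{-K,\dots,K\}^n$. A tie forces $g_i=0$ for some $i$. Given the other coefficients, this happens for at most one value of $b'_i$. So a tie has probability at most $n/(2K+1)$.

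Conversely, take $X=\{0,1\}^n$, $A=0$ and $b$ uniform on $\{-K,\dots,K\}^n$. For any $b'$, some $b_i+b_i'$ vanishes with probability $1-(1-\frac1{2K+1})^n$. In that case the minimizer is not unique. □

Applying the truncated geometric distribution to each criterion gives the following.

**COROLLARY 3.** *For $n\ge2$ and $0<\varepsilon<1$, there is a distribution of integer perturbing pairs with entries $O(\varepsilon^{-1}m\ln n)$ that makes every problem $Z^m(A,b)$ stable and quasi-stable with probability at least $1-\varepsilon$. It depends only on $n$, $m$ and $\varepsilon$.*

## 5. PERTURBATIONS ALONG A GRAPH

Now let $G$ be any graph on $N_n$. Let $\kappa(G)$ be the least constant such that
$$\mathbb P(\Delta\le t)\le\kappa(G)\,\lambda(t+1)$$
for all $X$, $\varphi$, $t\ge0$, $\lambda>0$ and all $\lambda$-flat integer vectors $w$ on $G$.

Denote the independence number of $G$ by $\alpha=\alpha(G)$. Let $\bar\chi(G)$ be the fractional clique cover number. It is the least total weight of a system of nonnegative weights $\mu_Q$ on the cliques with $\sum_{Q\ni i}\mu_Q\ge1$ for every vertex $i$.

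**THEOREM 3.** *For every graph $G$,*
$$\frac\alpha2\le\kappa(G)\le\min\Big\{C\bar\chi(G),\ 3000\,\alpha\log_2\frac{2n}\alpha\Big\}.$$

*Proof.* *The lower bound.* Let $X$ consist of all Boolean vectors supported on a fixed maximum independent set. Take $\varphi=0$ and two-sided geometric coefficients. Then
$$\mathbb P(\Delta=0)=1-(1-\tanh(\lambda/2))^\alpha\sim\alpha\lambda/2\quad\text{as }\lambda\to0 .$$

*The bound by cliques.* For a clique $Q$, fix all coefficients except those with both indices in $Q$. Minimizing over the coordinates outside $Q$ gives a problem on the projection of $X$ to $Q$. Theorem 1 applies to it whenever the projection has at least two points.

If the set $S$ of Property 2 meets $Q$, the gap of this problem equals $\Delta$. Therefore
$$\mathbb P(\Delta\le t)\le\sum_Q\mu_Q\,\mathbb P(\Delta\le t,\ S\cap Q\ne\emptyset)\le C\lambda(t+1)\sum_Q\mu_Q .$$

*The logarithmic bound.* As in Theorem 1, we may assume that $\varphi$ and $t$ are integer-valued, at the cost of a factor $2$. Put $T=\lfloor1/(12\lambda)\rfloor$. The estimate is trivial unless $T\ge1$ and $t\le T$. For integers $r\ge1$ define
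$$D_r=\{i:\ g_i\le T,\ |S_i|\le r\},\qquad a_r=\mathbb E|D_r| .$$
Call an edge $\{i,j\}\subseteq D_r$ *separated* if $j\notin S_i$ and $i\notin S_j$. At most $(r-1)|D_r|$ edges inside $D_r$ are not separated.

Fix an edge $\{i,j\}$, and suppose that it is separated. Raise $F$ by $T+1$ on the solutions for which $z_i+z_j$ has the parity of $x_i+x_j$. These solutions now come after the old $y^i$ and $y^j$. Each of those two is first among the solutions with its pattern in $(i,j)$. So one of them becomes the first solution, and the other becomes both the new $y^i$ and the new $y^j$. For the new vector we have $i,j\in D_{2r}$ and $S_i=S_j$.

This map is injective, since the new first solution has the parity opposite to that of the old one. By Property 4, it decreases probabilities by a factor of at most $e^{4\lambda(T+1)}\le2$. There are at most $r|D_{2r}|$ pairs $\{i,j\}\subseteq D_{2r}$ with $S_i=S_j$. Hence the expected number of separated edges is at most $2ra_{2r}$.

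By Turán's theorem, $D_r$ spans at least $|D_r|^2/(2\alpha)-|D_r|/2$ edges. Taking expectations and using Jensen's inequality, we get
$$\frac{a_r^2}{2\alpha}\le\frac{a_r}2+(r-1)a_r+2ra_{2r}\le3ra_{2r}.$$
Thus the numbers $\xi_r=a_r/(12\alpha r)$ satisfy $\xi_{2r}\ge\xi_r^2$. They tend to zero, because $a_r\le n$. So none of them exceeds $1$, and
$$a_r\le\min\{12\alpha r,\ n\}.$$

Properties 2 and 3 now give
$$\mathbb P(\Delta\le t)\le\mathbb E\sum_{i:\,g_i\le t}\frac1{|S_i|}\le\frac{2(t+1)}T\sum_{r=1,2,4,\dots}\frac{2a_r}r\le\frac{56(t+1)}T\,\alpha\log_2\frac{2n}\alpha .$$
For the last inequality, use $a_r\le12\alpha r$ when $r\le n/\alpha$, and $a_r\le n$ otherwise. Since $T\ge1/(24\lambda)$, the bound follows. □

The vertices of a perfect graph can be covered by $\alpha$ cliques [15]. This gives the last corollary.

**COROLLARY 4.** *If $G$ is perfect, then $\alpha(G)/2\le\kappa(G)\le C\alpha(G)$.*

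The empty graph gives the order $n$ of the classical isolation lemma, and the complete graph gives Theorem 1. We do not know whether $\kappa(G)\le C\alpha(G)$ holds for all graphs.

We close with three examples showing the limits of Theorem 1 and Corollary 2. In all of them $\varphi=0$.

1. Let $X$ consist of the zero vector and one unit vector, with two-sided geometric coefficients. Then $\mathbb P(\Delta=0)=\tanh(\lambda/2)$. So the dependence on $\lambda$ in Theorem 1 has the right order.

2. Let $X$ consist of all $n$ unit vectors, with independent coefficients uniform on $N_K$. If $K=o(n)$, a tie has probability tending to one. So flatness cannot be replaced by an upper bound on the individual probabilities, although such a bound suffices for the linear lemma.

3. For the same $X$ and Gaussian coefficients, $\Delta$ is the spacing between the two smallest of $n$ independent normal variables. It is classical that $\Delta\sqrt{2\ln n}/\sigma$ converges in law to a standard exponential variable. So the factor $\sqrt{\ln n}$ in Corollary 2 is necessary.
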